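# From linear sketches to non-rigid matrices: breaking the feature–value product in masked Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Tractable Mask Lemma of Choromanski et al. (2022) evaluates low-rank attention under an $L\times L$ mask in time $O((T+L)md)$. Here $T$ is the cost of one mask–vector product, $m$ is the number of kernel features and $d$ is the value dimension. We improve this bound in two ways. For **every** mask, we compute unbiased attention outputs with additive error $\varepsilon$ in time $\tilde O(\varepsilon^{-2}((T+L)m+Ld))$, so that $m$ and $d$ add instead of multiplying. A matching lower bound shows that the optimal number of mask products is $m\min(d,\varepsilon^{-2})$, up to logarithmic factors. For block-Toeplitz, tree and hypercube masks, we compute the outputs **exactly** in time $O(L^{1-\eta}md)$ whenever $m,d\ge L^{\delta}$, where $\eta=\eta(\delta)>0$. This is polynomially faster than the lemma would be even if mask products were free.

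## 1. Introduction & Related Work

Attention compares all pairs among $L$ tokens, which makes long inputs expensive. Low-rank attention (Katharopoulos et al., 2020; Choromanski et al., 2021) avoids these comparisons by mapping queries and keys to $m$ features and summarizing the keys and their $d$-dimensional values in one $m\times d$ matrix.

A mask encodes order, relative position or graph structure, and it gives every token its own summary. Luo et al. (2021) computed these summaries quickly for Toeplitz masks. Choromanski et al. (2022) did so for every mask with a fast matrix–vector product, using about $md$ such products.

Later work has supplied more masks with fast products, for graphs and weighted trees (Choromanski et al., 2023; 2024; Roy et al., 2026) and for point clouds (Kim et al., 2026). Reid et al. (2025) approximate particular graph masks by sparse random features. As far as we know, the general bound itself has not changed, and it appears in the same form in Anand et al. (2026, Lemma 1). Causal and semiseparable masks can be processed in chunks (Hua et al., 2022; Dao & Gu, 2024), and therefore profit from fast matrix multiplication. This relies on low-rank off-diagonal blocks, which a general Toeplitz mask does not have.

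The features, values and outputs consist of only $O(L(m+d))$ numbers. We therefore ask: *Does masked low-rank attention have to pay for every pair of a feature and a value coordinate?*

We obtain three answers.

1. **All masks.** For additive error $\varepsilon$, it suffices to use $O(m\varepsilon^{-2}\log^3L)$ mask products, whatever $d$ is (Theorem 3.2). For masks with near-linear products and fixed $\varepsilon$, the total time is near-linear in the input size.
2. **Optimality.** Every algorithm that accesses the mask only through products needs $\Omega(m\min(d,\varepsilon^{-2}))$ of them (Theorem 3.3). Approximation is thus unavoidable in the first result.
3. **Exact computation for structured masks.** For block-Toeplitz, tree and hypercube masks we save a polynomial factor over $Lmd$, with no error and no randomness (Theorem 4.4).

The first result uses tools from data streams: recursive subsampling (Indyk & Woodruff, 2005; Braverman & Ostrovsky, 2013) and bit tests (Cormode & Muthukrishnan, 2005). Sketches of implicit matrices were used before by Pagh (2013) for matrix products and by Han et al. (2024) to locate large attention logits. The second result uses a Gaussian conditioning argument that is standard for matrix–vector queries (Simchowitz et al., 2018). Amsel et al. (2024) prove a related bound for recovering a fixed sparsity pattern.

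The closest work to the third result is by Fischer, Jin, Polak and Uznański (2026). They sum $p$ convolutions of length $n$, whose inputs have $t$ nonzeros in total, in time $\tilde O((t+n)n^{\delta}+n^{1-\eta}p)$. We use their telescoping expansion and their slice-by-slice application of rectangular matrix multiplication. Their theorem gives no saving in our setting, because the $md$ vectors to be convolved are dense. Our additional ingredient is the Split Mask Lemma, which uses the rank-one structure of each token's contribution in place of sparsity.

Full proofs are collected in the Appendix.

## 2. Preliminaries

The input consists of a mask $M\in\mathbb R^{L\times L}$ with $L\ge2$, feature matrices $Q',K'\in\mathbb R^{L\times m}$ and values $V\in\mathbb R^{L\times d}$. We write $\mathbf q_i,\mathbf k_i,\mathbf v_i$ for the $i$th rows of $Q',K',V$, viewed as column vectors.

**Definition 2.1 (masked low-rank attention).** Let
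$$A=M\odot(Q'K'^{\top}),\qquad D=\operatorname{diag}(A\mathbf 1),\qquad P=D^{-1}A,$$
where $\odot$ is the entrywise product and $D$ is assumed invertible. The output for token $i$ is $\mathbf r_i=\sum_jP_{ij}\mathbf v_j$.

A *mask product* is an evaluation of $x\mapsto Mx$, and $T$ denotes its cost. The identity
$$Ax=\sum_{a=1}^mQ'_{:a}\odot M(K'_{:a}\odot x)\tag{1}$$
gives $Ax$ with $m$ mask products, in time $O((T+L)m)$. Applying it to $\mathbf 1$ and to the columns of $V$ yields the bound $O((T+L)md)$ of Choromanski et al. (2022, Lemma 3.1).

Arithmetic is exact and has unit cost. We allow comparisons, square roots and, as in the FFT, complex constants. The notation $\tilde O$ hides powers of $\log L$.

Section 4 uses the following known results. In (F1) and (F2), the three dimensions may be permuted.

- **(F1)** (Coppersmith, 1982.) For every $\xi>0$, a $w\times\lceil w^{1/6}\rceil\times w$ matrix product takes $O(w^{2+\xi})$ operations.
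- **(F2)** (Lotti & Romani, 1983.) For every $\xi>0$ there is $\kappa\ge1$ such that a $w\times w^\kappa\times w$ product takes $O(w^{1+\kappa+\xi})$ operations. Hence a $w\times w$ matrix can be applied to $p\ge w^\kappa$ vectors in time $O(w^{1+\xi}p)$.
- **(F3)** (Dvir & Liu, 2020, Theorem 1.10.) For fixed $\theta>0$ and all large $q$, the $q\times q$ Fourier matrix is the sum of a matrix of rank $o(q)$ and a matrix with at most $q^\theta$ nonzeros in each row and column.
- **(F4)** (Alman, 2021; Kivva, 2021; in the form of Fischer et al., 2026, Lemma 3.1.) A Kronecker product of $l$ matrices of size $q\times q$ can be written as $S+UZ$ in time $O(q^{3l})$. Here $S$ has $2^{O(l)}$ nonzeros in each row and column, with an absolute implied constant, and $UZ$ has inner dimension at most $q^l2^{-\Omega_q(l)}$.

## 3. Sketch the rows, then read the values

We will not apply $A$ to the columns of $V$. We apply it to a few random vectors, recover a sparse estimate of every row, and then combine the values. This requires a recovery scheme whose errors do not accumulate in the last step.

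**Lemma 3.1 (unbiased sparse recovery).** For $0<\varepsilon\le1$ there is a random matrix $\Psi$ with $L$ rows and, in expectation, $O(\varepsilon^{-2}\log^3L)$ columns, with the following property. For every fixed $x\in\mathbb R^L$, a decoder computes from $x^\top\Psi$ a vector $\hat x$ with pairwise uncorrelated coordinates such that
$$\mathbb E\hat x=x,\qquad\mathbb E\|\hat x-x\|_2^2\le\varepsilon^2\|x\|_1^2.$$
The output is a list of $O(\varepsilon^{-2}\log^2L)$ entries in expectation. Generating $\Psi$ takes time linear in its size, and decoding takes time linear in its number of columns.

> **Algorithm 1: Sketched Masked Attention**
>
> **Input:** $Q',K',V$, an accuracy $\varepsilon$, and a procedure for mask products.
>
> 1. Set $W=\operatorname{diag}(\|\mathbf v_j\|_2)$ and $\mathbf u_j=\mathbf v_j/\|\mathbf v_j\|_2$, with $\mathbf u_j=0$ if $\mathbf v_j=0$.
> 2. Draw $\Psi$. Compute $A\mathbf 1$ and $AW\Psi$ by (1).
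> 3. For each $i$, decode row $i$ of $AW\Psi$ to a sparse vector $\hat x_i$.
>
> **Output:** $\hat{\mathbf r}_i=D_{ii}^{-1}\sum_j\hat x_{ij}\mathbf u_j$ for each $i$.

**Theorem 3.2 (additive cost for all masks).** For every input of Definition 2.1 and every $0<\varepsilon\le1$, the outputs of Algorithm 1 satisfy
$$\mathbb E\hat{\mathbf r}_i=\mathbf r_i,\qquad\mathbb E\|\hat{\mathbf r}_i-\mathbf r_i\|_2^2\le\varepsilon^2\Big(\sum_j|P_{ij}|\,\|\mathbf v_j\|_2\Big)^2\tag{2}$$
for all $i$. In expectation, the algorithm makes $O(m\varepsilon^{-2}\log^3L)$ non-adaptive mask products and takes time
$$O\big(\varepsilon^{-2}(T+L)\,m\log^3L+\varepsilon^{-2}Ld\log^2L\big).$$

The theorem assumes nothing about the signs, sizes or sparsity of the attention weights. In the usual case $A\ge0$, the sum in (2) is the attention-weighted average of the value norms. The error is measured on the whole $d$-dimensional output vector, so no dependence on $d$ is hidden in $\varepsilon$.

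**All tokens at once.** Run the algorithm an odd number $\Theta(\log L)$ of times. For each token, keep the estimate whose median distance to all its estimates is smallest. By Markov's and Hoeffding's inequalities, with probability at least $1-1/L$ every token has a majority of its estimates within $2\varepsilon\sum_j|P_{ij}|\|\mathbf v_j\|_2$ of $\mathbf r_i$. The triangle inequality then bounds the error of each selected estimate by three times that quantity.

### 3.1 The number of mask products is optimal

Using the cheaper of Algorithm 1 and the exact method takes $O(m\min(d,\varepsilon^{-2}\log^3L))$ mask products. Only the logarithmic factor can be improved.

**Theorem 3.3 (lower bound).** Let $0\le\varepsilon\le1/12$ and $\ell=\min(d,\lfloor(12\varepsilon)^{-2}\rfloor)$, with $\ell=d$ when $\varepsilon=0$. For every $L\ge22m\ell$ there are one-hot features and values of norm at most $1$ with the following property. Suppose that a randomized, adaptive algorithm accesses $M$ only through mask products and guarantees
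$$\mathbb E\|\hat{\mathbf r}_i-\mathbf r_i\|_2^2\le\varepsilon^2\quad\text{for all }i$$
on every symmetric nonnegative mask with $D$ invertible. Then on some such mask it makes more than $m\ell/16$ mask products in expectation.

## 4. Exact masking below $Lmd$

By Theorem 3.3 with $\varepsilon=0$, an exact improvement must use more information about $M$ than its products. To go below $Lmd$, it must also avoid writing down the $L$ matrices $\mathbf k_j\mathbf v_j^\top$.

### 4.1 Split masks

**Definition 4.1 (splitting).** An *$(s,r)$-splitting* of $M$ is a decomposition $M=S+XNY$ in which:

- $S$ has at most $s$ nonzeros in each row and column;
- $X$ has at most $s$ nonzeros in each row, and $Y$ has at most $s$ in each column;
- the *core* $N$ has at most $r$ rows and at most $r$ columns.

Splittings can be added by concatenating their outer factors and taking the direct sum of their cores. Both parameters then add.

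**Lemma 4.2 (Split Mask Lemma).** Fix $\xi>0$, and let $w\le\min(m,d)$ be a positive integer. Suppose that an $(s,r)$-splitting of $M$ is given, with $S,X,Y$ in sparse form, and that its core can be applied to $m(d+1)$ vectors in time $C$. Then $AV$ and $A\mathbf 1$ can be computed exactly in time
$$O\big(Ls(m+d)+(r+Lsw^{-1/6})\,w^\xi md+C\big).$$

*Sketch of the proof.* By (F1), a sum of $w^{1/6}$ rank-one $m\times d$ matrices costs little more than one of them. The factors $X$ and $Y$ can therefore be applied at a cost far below $md$ per nonzero. Full $m\times d$ summaries are stored only at the indices of the core.

### 4.2 Block-Toeplitz, tree and hypercube masks

A *Hankel* matrix has entries $h(i+j)$. An *XOR* matrix has entries $h(i\oplus j)$, where $i,j$ range over the bit strings of a given length. Functions such as $h$ are supplied as tables.

**Lemma 4.3 (splittings with fast cores).** For every $0<\gamma<1$ there is $\eta_0>0$ such that every $n\times n$ Hankel or XOR matrix has an $(O(n^\gamma),O(n^{1-\eta_0}))$-splitting over $\mathbb C$. After $O(n^{1+\gamma})$ preparation time, $S,X,Y$ are available in sparse form, and the core can be applied to any $p\ge n^\gamma$ vectors in time $O(n^{1-\eta_0}p)$.

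**Theorem 4.4 (exact polynomial saving).** For every $\delta>0$ there is $\eta>0$ such that, whenever $\min(m,d)\ge L^\delta$, masked low-rank attention can be computed exactly and deterministically in time
$$O(L^{1-\eta}md),$$
including all preprocessing, for each of the following masks:

- **(a)** $M_{ij}=h(x_i+y_j)$, for arbitrary $h$ and nonnegative integers $x_i,y_j$ of size $O(L)$. This includes all block-Toeplitz masks with a fixed number of levels.
- **(b)** $M_{ij}=f(\operatorname{dist}(i,j))$, for arbitrary $f$ on an unweighted tree.
- **(c)** XOR masks. These include all distance masks and diffusion-kernel masks on hypercubes.

The condition on $m$ and $d$ is necessary for a polynomial saving, since the input already has size $\Theta(Lmd/\min(m,d))$.

The theorem also enlarges the range in which masked attention is subquadratic. At $m=d=\sqrt L$, both the Tractable Mask Lemma and the explicit computation of $A$ take $\Omega(L^2)$ time. Theorem 4.4 gives $O(L^{2-\eta})$.

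## 5. Further results & open questions

Lemma 3.1 can also be applied to the mask itself. For kernels of bounded dynamic range, this removes the need for a feature map.

**Corollary 5.1 (masking without low rank).** Let $M\ge0$ have no zero row. Replace $Q'K'^\top$ by any positive matrix $\mathcal K$ whose entries can each be evaluated in time $\tau$ and which satisfies $\max_j\mathcal K_{ij}\le\Lambda\min_j\mathcal K_{ij}$ for all $i$. For $0<\varepsilon\le1$, all outputs can be estimated in expected time
$$\tilde O\big(\Lambda^2\varepsilon^{-2}(T+L(\tau+d))\big),$$
so that each has error at most $\varepsilon\max_j\|\mathbf v_j\|_2$ with probability at least $0.95$.

For true softmax attention whose logits vary by at most $\lambda$ within each row, one can take $\Lambda=e^\lambda$.

We do not know the answer to the following question: *Does Theorem 4.4 extend to every mask given by a linear-size arithmetic circuit?*

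A positive answer would speed up sparse matrix multiplication. Let $B$ be an $n\times n$ matrix with $d$ positive entries in each row and zeros elsewhere, and let $M=B\otimes\mathbf 1_d\mathbf 1_d^\top$. Then $L=nd$ and $T=O(L)$. If token $(u,a)$ has query and key feature $e_a\in\mathbb R^d$, then $A=B\otimes I_d$. Computing $AV$ amounts to multiplying $B$ by an arbitrary $n\times d^2$ matrix. That product would take polynomially fewer than $nd^3$ operations, even when $d$ is an arbitrarily small fixed power of $n$.

## 6. Conclusion

We determined, up to logarithmic factors, how many mask products low-rank attention needs at each accuracy, and we broke the $Lmd$ bound exactly for block-Toeplitz, tree and hypercube masks. The results are asymptotic, and we report no experiments. Algorithm 1 saves mask products when $d$ exceeds a constant times $\varepsilon^{-2}\log^3L$. The exponent in Theorem 4.4 is very small, and we make no claim about the practicality or numerical stability of that algorithm.

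## A. Appendix

### A.1 Proof of Lemma 3.1

Let $R=\lceil\log_2L\rceil$. Pad $x$ with zeros and identify its indices with $R$-bit strings. The padded coordinates are discarded at the end. Let $B$ be the least power of two with $B\ge8R/\varepsilon^2$, and assign each index independently and uniformly to one of $B$ buckets.

**One bucket.** For a vector $z$ supported on a bucket, take the $R+1$ linear measurements
$$s=\sum_jz_j,\qquad s_t=\sum_{j:\,j_t=1}z_j\quad(1\le t\le R).$$
Let $\hat\jmath$ be the index whose $t$th bit is $1$ exactly when $|s_t|>|s-s_t|$. Return $z'=se_{\hat\jmath}$ if $\hat\jmath$ belongs to the bucket, and $z'=0$ otherwise. We claim that
$$\|z-z'\|_2^2\le8\sum_{i\ne j}|z_i||z_j|,\tag{3}$$
where the sum is over ordered pairs.

Let $j^*$ maximize $|z_j|$, and put $a=|z_{j^*}|$ and $\rho=\|z\|_1-a$. Since $\|z\|_2^2\le a\|z\|_1$,
$$\sum_{i\ne j}|z_i||z_j|=\|z\|_1^2-\|z\|_2^2\ge\rho\|z\|_1.$$

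Suppose that $a>\rho$. Fix a bit, and let $\rho'$ be the $\ell_1$-mass of the other indices that agree with $j^*$ in that bit. The half containing $j^*$ has a sum of absolute value at least $a-\rho'$. The other half has a sum of absolute value at most $\rho-\rho'<a-\rho'$. Hence $\hat\jmath=j^*$ and $\|z-z'\|_1\le2\rho$, which gives (3).

Suppose instead that $a\le\rho$. Then $\|z\|_1\le2\rho$, so $\|z-z'\|_2^2\le4\|z\|_1^2\le8\rho\|z\|_1$. This also gives (3).

**All buckets.** For a vector $y$, let $\operatorname{Dec}(y)$ be the sum of the answers for its restrictions to the buckets. The errors of different buckets have disjoint supports, and two indices share a bucket with probability $1/B$. For fixed $y$, (3) therefore implies
$$\mathbb E\|y-\operatorname{Dec}(y)\|_2^2\le\frac8B\sum_{i\ne j}|y_i||y_j|.\tag{4}$$

**Removing the bias.** We use a vector form of the recursion of Braverman and Ostrovsky. Draw independent uniform sign vectors $\sigma^1,\dots,\sigma^R$, independently of the buckets. Put $x^0=x$ and $x^l=(\mathbf 1+\sigma^l)\odot x^{l-1}$, and define
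$$\hat x=x^R-\sum_{l=1}^R\sigma^l\odot\operatorname{Dec}(x^{l-1}).$$
Telescoping gives $x=x^R-\sum_l\sigma^l\odot x^{l-1}$. Hence
$$\hat x-x=\sum_{l=1}^R\sigma^l\odot g^l,\qquad g^l=x^{l-1}-\operatorname{Dec}(x^{l-1}).$$

The vector $g^l$ depends only on the buckets and on $\sigma^1,\dots,\sigma^{l-1}$. It follows that the variables $\sigma^l_jg^l_j$, over all pairs $(l,j)$, have mean zero and are pairwise uncorrelated. Thus $\hat x$ is unbiased and has uncorrelated coordinates.

For $i\ne j$, independence gives $\mathbb E[|x^l_i||x^l_j|]=|x_i||x_j|$. Applying (4) conditionally on the signs, we obtain
$$\mathbb E\|\hat x-x\|_2^2=\sum_{l=1}^R\mathbb E\|g^l\|_2^2\le\frac{8R}B\|x\|_1^2\le\varepsilon^2\|x\|_1^2.$$

**Cost.** Each $x^l$ is a known diagonal matrix times $x$. The $R$ calls to $\operatorname{Dec}$ therefore use $RB(R+1)$ linear measurements of $x$. To obtain $x^R$, we measure individually the coordinates whose $R$ signs are all positive. Their expected number is at most one. These measurements form the columns of $\Psi$ and do not depend on $x$. Decoding is linear in their number and produces at most $RB+1$ entries in expectation. ∎

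### A.2 Proof of Theorem 3.2

Row $i$ of $AW\Psi$ is $x_i^\top\Psi$, where $x_{ij}=A_{ij}\|\mathbf v_j\|_2$. Moreover $\mathbf r_i=D_{ii}^{-1}\sum_jx_{ij}\mathbf u_j$, and $D_{ii}$ is computed exactly. Lemma 3.1 gives unbiasedness. Since the coordinates of $\hat x_i$ are uncorrelated and $\|\mathbf u_j\|_2\le1$,
$$\mathbb E\|\hat{\mathbf r}_i-\mathbf r_i\|_2^2=D_{ii}^{-2}\sum_j\operatorname{Var}(\hat x_{ij})\|\mathbf u_j\|_2^2\le\varepsilon^2D_{ii}^{-2}\|x_i\|_1^2.$$
This is (2).

If $\Psi$ has $p$ columns, Step 2 makes $m(p+1)$ mask products and takes time $O((T+L)mp)$. Step 3 takes time $O(Lp)$. Step 1 and the output sums take expected time $O(\varepsilon^{-2}Ld\log^2L)$. Finally, $\mathbb Ep=O(\varepsilon^{-2}\log^3L)$. ∎

### A.3 Proof of Theorem 3.3

**The instance.** Put $n=20\ell$. Create *receivers* $(a,u)$ and *senders* $(a,b,\pm)$, for $a\in[m]$, $u\in[n]$ and $b\in[\ell]$. Every token with first index $a$ has query and key feature $e_a$. Receivers have value $0$, and sender $(a,b,\pm)$ has value $\pm e_b$. This uses $22m\ell$ tokens. Each remaining token has feature $e_1$, value $0$ and diagonal mask entry $1$.

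Let $G$ be an $mn\times m\ell$ matrix of independent standard Gaussians. Set the mask entry between $(a,u)$ and $(a',b,\pm)$, in both orders, to
$$\mu_{aa'}\pm G_{(a,u),(a',b)},$$
where $\mu_{aa}=3$ and $\mu_{aa'}=\mu$ for $a\ne a'$. All unspecified entries are zero.

Let $g\in\mathbb R^J$ list the entries of $G$ with $a=a'$, so that $J=mn\ell\ge20$. Let $\mathcal E$ be the event that all receiver–sender entries are positive. A standard Gaussian lies in $(-3,3)$ with probability greater than $e^{-0.003}$. For large enough $\mu$, we therefore have
$$\Pr(\mathcal E)\ge\tfrac12e^{-0.003J}.$$
On $\mathcal E$ the mask is admissible, and
$$\mathbf r_{(a,u)}=\frac1{3\ell}\sum_{b=1}^\ell G_{(a,u),(a,b)}e_b.$$

**A fast algorithm would estimate $g$.** Suppose that the algorithm makes at most $m\ell/16$ products in expectation on every admissible mask. Multiply the first $\ell$ coordinates of each receiver's output by $3\ell$ to form an estimate $\hat g$. For each $G\in\mathcal E$,
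$$\mathbb E\|\hat g-g\|_2^2\le9\ell^2mn\varepsilon^2\le J/16.$$
Abort the algorithm if it tries to make more than $m\ell/4$ products, and set $\hat g=0$ if it gives no output. By two applications of Markov's inequality, the modified algorithm achieves $\|\hat g-g\|_2^2\le J/8$ with probability at least $1/4$ for each $G\in\mathcal E$. Over both $G$ and the algorithm's coins,
$$\Pr\big(\|\hat g-g\|_2^2\le J/8\big)\ge\tfrac18e^{-0.003J}.\tag{5}$$

**Few products cannot estimate $g$.** Fix the coins. A mask product can be simulated by one query $G^\top y$ and one query $Gz$. Let $\mathcal Y$ and $\mathcal Z$ be the spans of all the respective query vectors. Each has dimension at most $m\ell/4$.

Every answer reveals the projection of the Gaussian vector $G$ on a subspace determined by the earlier answers. Orthogonal components of a standard Gaussian are independent. By induction on the queries, $G$ conditioned on all the answers is Gaussian with covariance $(I-\Pi_{\mathcal Y})\otimes(I-\Pi_{\mathcal Z})$, where $\Pi$ denotes orthogonal projection.

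The conditional covariance $\Sigma$ of $g$ is a principal submatrix of this projection, so its eigenvalues lie in $[0,1]$. The vector $g$ contains $\ell$ entries from each row of $G$ and $n$ entries from each column. Using $(1-\alpha)(1-\beta)\ge1-\alpha-\beta$ on the diagonal entries,
$$\operatorname{tr}\Sigma\ge J-\ell\dim\mathcal Y-n\dim\mathcal Z\ge J/2.$$

Given the answers, $\hat g$ is fixed. The Gaussian integral, together with $1+\lambda\ge2^\lambda$ on $[0,1]$, gives
$$\mathbb E\big[e^{-\|g-\hat g\|_2^2/2}\mid\text{answers}\big]\le\det(I+\Sigma)^{-1/2}\le2^{-J/4}.$$
By Markov's inequality, the probability in (5) is at most $e^{J/16}2^{-J/4}\le e^{-0.11J}$. Thus $0.107J\le\ln8$, which is false for $J\ge20$. ∎

### A.4 Proof of Lemma 4.2

Append a coordinate $1$ to $\mathbf v_j$ and call the result $\bar{\mathbf v}_j$. We must compute $\sum_jM_{ij}\mathbf q_i^\top\mathbf k_j\bar{\mathbf v}_j^\top$ for every $i$. The contribution of $S$ takes $O(m+d)$ operations per nonzero, and hence $O(Ls(m+d))$ in total.

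For the contribution of $XNY$, compute in turn
$$W_c=\sum_jY_{cj}\mathbf k_j\bar{\mathbf v}_j^\top,\qquad W'_c=\sum_{c'}N_{cc'}W_{c'},\qquad\sum_cX_{ic}\mathbf q_i^\top W'_c.$$
The middle step applies $N$ to $m(d+1)$ vectors and costs $C$.

For the first step, put $t=\lceil w^{1/6}\rceil$. Divide the nonzeros in each row of $Y$ into groups of size $t$, padding the last group. There are at most $r+Ls/t$ groups. The contribution of one group is the product of an $m\times t$ matrix and a $t\times(d+1)$ matrix, and both factors can be assembled in time $O(md)$. Cut this product into $O(md/w^2)$ products of shape $w\times t\times w$. By (F1), they take time $O(w^\xi md)$ together.

For the last step, group the nonzeros in each column of $X$ in the same way. A group in column $c$ requires the product of a $t\times m$ matrix of scaled queries with $W'_c$. By (F1) for the shape $t\times w\times w$, this also takes time $O(w^\xi md)$. Summing over all groups proves the bound. ∎

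### A.5 Proof of Lemma 4.3

Let $E_b=[\zeta^{ui}]_{0\le u<2b,\;0\le i<b}$, where $\zeta$ is the standard primitive $2b$-th root of unity. Every Hankel matrix $H$ of order $b^k$ has the form
$$H=(E^{\otimes k})^\top\Delta\,E^{\otimes k},\tag{6}$$
with $E=E_b$ and $\Delta$ diagonal. To see this, write $i$ and $j$ in base $b$. Their digitwise sums are less than $2b$ and determine $i+j$. Hence $h(i+j)$ is a function of the sum of the two digit vectors in $\mathbb Z_{2b}^k$, and its Fourier expansion is (6). For an XOR matrix and $b$ a power of two, (6) holds with $E$ the $b\times b$ Walsh–Hadamard matrix.

We first put the known non-rigidity results into the form we need. The argument combines tensor-power amplification, in the style of Alman (2021), with the identity of Bluestein (1970).

**Claim.** For every $0<\theta<1$ there is $\beta\in(0,1)$ such that, for all large $b$, a decomposition $E_b=S+UZ$ can be found in time $O(b^4)$. Here $S$ has at most $b^\theta$ nonzeros in each row and column, and $UZ$ has inner dimension at most $b^{1-\beta}$. The same holds for the Walsh–Hadamard matrix when $b$ ranges over the large powers of a suitable fixed power of two.

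*Proof.* The last statement is (F4), applied to copies of a large fixed Walsh–Hadamard matrix.

For $E_b$, put $\alpha=\theta/7$. The matrix $E_c$ is a submatrix of the Fourier matrix of order $2c$. By (F3), we can fix a constant $c$ with $c^\alpha\ge4$ and a decomposition $E_c=S_0+R_0$, where $S_0$ has at most $c^\alpha$ nonzeros in each row and column and $\operatorname{rank}R_0\le4^{-1/\alpha}c$.

Expand $E_c^{\otimes l}$ into $2^l$ Kronecker products. Let $S_1$ be the sum of those with at most $\alpha l$ factors $R_0$, and let $R_1$ be the sum of the others. Each row and column of $S_1$ has at most
$$2^lc^{\alpha l}(2c)^{\alpha l}\le c^{3\alpha l}$$
nonzeros. Since $\operatorname{rank}S_0\le c$, we have $\operatorname{rank}R_1\le2^l4^{-l}c^l=(c/2)^l$.

By (6), any Hankel matrix of order $c^l$ equals
$$S_1^\top\Delta S_1+\big(S_1^\top\Delta R_1+R_1^\top\Delta E_c^{\otimes l}\big).$$
The first term has at most $c^{6\alpha l}$ nonzeros in each row and column. The second has rank at most $2(c/2)^l$.

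If $\nu^2=\zeta$, then $\zeta^{ui}=\nu^{-u^2}\nu^{(u+i)^2}\nu^{-i^2}$. Up to row and column scalings, $E_b$ is thus a submatrix of a Hankel matrix of order $c^l$, where $2b\le c^l<2bc$. The required bounds follow for large $b$, with $\beta=1/(2\log_2c)$. Forming these matrices explicitly and factoring the low-rank part by Gaussian elimination takes time $O(b^4)$. ∎

**Parameters.** Put $\theta=\gamma/3$ and take $\beta$ from the Claim. Take $\kappa$ from (F2) with $\xi=\beta/4$, and set
$$k=\lceil8\kappa/\gamma\rceil,\qquad\eta_0=\beta/(2k).$$
All of these are constants. We may assume that $n$ is large and, after enlarging it by a constant factor, that $n=b^k$ for a value of $b$ covered by the Claim.

Write $E=S+UZ$ with inner dimension $\rho=\lfloor b^{1-\beta}\rfloor$, padding with zeros if necessary. Put $n'=n\rho/b\le nb^{-\beta}$. Note that $b\le n^\theta$.

**The expansion.** Following Fischer et al. (2026, Section 4.1), we telescope
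$$E^{\otimes k}=\sum_{i=0}^kF_i,\qquad F_0=S^{\otimes k},\qquad F_i=E^{\otimes(i-1)}\otimes UZ\otimes S^{\otimes(k-i)}\quad(i\ge1).$$
For $i\ge1$ we have $F_i=U_iB_iY_i$, where, with identity matrices of the appropriate sizes,
$$U_i=I\otimes U\otimes I,\qquad B_i=E^{\otimes(i-1)}\otimes I,\qquad Y_i=I\otimes Z\otimes S^{\otimes(k-i)}.$$
Here $U$ and $Z$ act on digit $i$. These matrices have the following properties.

- $F_0$ has at most $n^\theta$ nonzeros in each row and column.
- $U_i$ has at most $b$ nonzeros in each row.
- $Y_i$ has at most $bn^\theta\le n^{2\theta}$ nonzeros in each column.
- $B_i$ has $O(n')$ rows and columns. Both it and its transpose can be applied to a vector in time $O(n'\log n)$, by the fast Fourier or Walsh–Hadamard transform.

By (6), $H=\sum_{i,j}F_i^\top\Delta F_j$. We split each of these $O(1)$ terms.

**Case $i=j=0$.** The term has at most $n^{2\theta}$ nonzeros in each row and column, so it needs no core.

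**Case $i=0<j$.** Write the term as $(F_0^\top\Delta U_j)\,B_j\,Y_j$, with core $B_j$. The left factor has at most $n^\theta b\le n^{2\theta}$ nonzeros in each row. The case $j=0<i$ is the transpose of this one.

**Case $i,j\ge1$.** Write the term as
$$Y_i^\top\,\big(B_i^\top C_{ij}B_j\big)\,Y_j,\qquad C_{ij}=U_i^\top\Delta U_j,$$
with the bracket as its core. Since $\Delta$ is diagonal, $C_{ij}$ leaves all digits other than $i$ and $j$ unchanged. It is therefore block diagonal after permuting its rows and columns.

The blocks are square. Their order $w$ is $\rho$ if $i=j$, and is $\rho$ times the number of rows of $E$ if $i\ne j$. In both cases $w\le2b^2$, and the orders of the blocks sum to $O(n')$.

Since $w^\kappa=O(n^{\gamma/4})$, we have $p\ge w^\kappa$ for large $n$. Applying (F2) to each block, we multiply $C_{ij}$ by $p$ vectors in time
$$O(n'w^{\beta/4}p)=O(nb^{-\beta/2}p)=O(n^{1-\eta_0}p).$$
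In all cases, the cost $O(n'p\log n)$ of the factors $B_i^\top$ and $B_j$ is within the same bound. Adding the splittings gives the asserted parameters.

**Preparation.** The Claim costs $O(b^4)=O(n)$, and $\Delta$ takes one fast transform. The matrices $Y_i$ have $O(n^{1+2\theta})$ nonzeros, which can be listed directly. Each of $F_0^\top\Delta F_0$, $F_0^\top\Delta U_j$ and $C_{ij}$ is a sum of $O(n)$ outer products of vectors with at most $n^\theta$ nonzeros. Including sorting, the total time is $O(n^{1+2\theta}\log n)=O(n^{1+\gamma})$. ∎

### A.6 Proof of Theorem 4.4

We may assume that $\delta\le1$ and that $L$ is large. Put $\gamma=\delta/24$, take $\eta_0$ from Lemma 4.3, and set $\eta_1=\min(\eta_0,\gamma)$. It suffices to compute $AV$ and $A\mathbf 1$, since the final divisions cost $O(Ld)$.

**A splitting in cases (a) and (c).** We show that $M$ has an $(O(L^{2\gamma}),O(L^{1-\eta_1}))$-splitting whose core can be applied to $m(d+1)$ vectors in time $O(L^{1-\eta_1}md)$. In case (c), this follows directly from Lemma 4.3.

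In case (a), write $M=\Pi H\Pi'^\top$. Here $H$ is Hankel of order $\Theta(L)$, row $i$ of $\Pi$ is $e_{x_i}^\top$, and row $j$ of $\Pi'$ is $e_{y_j}^\top$. Let $H=S+XNY$ be the splitting from Lemma 4.3. The matrix $\Pi X$ retains the row sparsity of $X$, and $Y\Pi'^\top$ retains the column sparsity of $Y$.

It remains to handle $\Pi S\Pi'^\top$, which may be dense when many tokens share a position. Call a row index of $H$ *crowded* if it equals $x_i$ for more than $L^\gamma$ tokens $i$. Define crowded columns in the same way using the $y_j$. There are at most $L^{1-\gamma}$ crowded indices of each kind.

Write $S=S_1+S_2+S_3$, where $S_1$ contains the entries in crowded columns and $S_2$ contains the remaining entries in crowded rows.

- The matrix $\Pi S_3\Pi'^\top$ has $O(L^{2\gamma})$ nonzeros in each row and column.
- In $(\Pi S_1)\,I\,\Pi'^\top$, the inner index can be restricted to the crowded columns. This gives an $(O(L^\gamma),L^{1-\gamma})$-splitting with an identity core.
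- The term $\Pi\,I\,(S_2\Pi'^\top)$ is handled symmetrically.

Adding these parts gives the required splitting. It is prepared in time $O(L^{1+2\gamma})$.

**Running time in cases (a) and (c).** Apply Lemma 4.2 with $w=\lceil L^\delta\rceil$, $s=O(L^{\delta/12})$ and $\xi=\eta_1/2$. Since $m+d\le2L^{-\delta}md$, the time is
$$O\Big(\big[L^{1-11\delta/12}+(L^{1-\eta_1}+L^{1-\delta/12})L^{\eta_1/2}\big]md\Big)=O(L^{1-\eta_1/2}md).\tag{7}$$

**Block-Toeplitz masks.** A mask with $t$ levels is indexed by a box $\prod_{l=1}^t\{0,\dots,n_l-1\}$, and its entries depend only on the vector $i-j$. Put
$$c_l=\prod_{l'<l}2n_{l'},\qquad x_i=\sum_lc_li_l,\qquad y_j=\sum_lc_l(n_l-1-j_l).$$
No carries occur in the mixed-radix sum $x_i+y_j$, so this sum determines $i-j$. It is less than $2^tL$, so case (a) applies.

**Case (b).** Take a centroid $c$ of the tree $\mathcal T$. Let $\mathcal T_1,\mathcal T_2,\dots$ be the components of $\mathcal T-c$, and put $a_i=\operatorname{dist}(i,c)$. For a vertex set $\mathcal U$, let $H_{\mathcal U}$ have entries $f(a_i+a_j)$ on $\mathcal U\times\mathcal U$ and zeros elsewhere. Every path that is not contained in a single component passes through $c$. Hence
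$$M_{\mathcal T}=H_{\mathcal T}-\sum_lH_{\mathcal T_l}+\sum_lM_{\mathcal T_l},$$
where $M_{\mathcal T_l}$ is the mask of the subtree, extended by zeros. In each matrix $H_{\mathcal U}$ that occurs here, $0\le a_i\le|\mathcal U|$.

Each component has at most half of the vertices. Recursing therefore expresses $M$, in time $O(L\log L)$, as a signed sum of masks of type (a) on sets $\mathcal U$ with $\sum|\mathcal U|=O(L\log L)$. Both $AV$ and $A\mathbf 1$ are linear in $M$, so the pieces can be processed separately.

If $|\mathcal U|\le L^{\delta/2}$, direct evaluation costs
$$O(|\mathcal U|^2(m+d))=O(|\mathcal U|L^{-\delta/2}md).$$
Otherwise (7) applies, because $\min(m,d)\ge|\mathcal U|^\delta$, and the cost is
$$O(|\mathcal U|^{1-\eta_1/2}md)=O(|\mathcal U|L^{-\delta\eta_1/4}md).$$
The total is $O(L^{1-\delta\eta_1/4}md\log L)$. Taking $\eta=\delta\eta_1/5$ proves all three cases. ∎

### A.7 Proof of Corollary 5.1

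Use Lemma 3.1 with accuracy $\varepsilon/(20\Lambda)$. Compute $M\Psi$ and decode its rows to obtain a sparse matrix $\hat M$. Evaluate $\mathcal K$ only on the support of $\hat M$, and return
$$\hat{\mathbf r}_i=\hat D_{ii}^{-1}\sum_j\hat M_{ij}\mathcal K_{ij}\mathbf v_j,\qquad\hat D_{ii}=\sum_j\hat M_{ij}\mathcal K_{ij},$$
with $\hat{\mathbf r}_i=0$ if $\hat D_{ii}=0$. The running time follows as in Section A.2.

Put $v=\max_j\|\mathbf v_j\|_2$, which we may assume is positive. Since $\sum_jM_{ij}\mathcal K_{ij}(\mathbf v_j-\mathbf r_i)=0$,
$$\mathbf z_i:=\sum_j\hat M_{ij}\mathcal K_{ij}(\mathbf v_j-\mathbf r_i)=\sum_j(\hat M_{ij}-M_{ij})\mathcal K_{ij}(\mathbf v_j-\mathbf r_i).$$
We have $\|M_{i:}\|_1\max_j\mathcal K_{ij}\le\Lambda D_{ii}$ and $\|\mathbf v_j-\mathbf r_i\|_2\le2v$. Lemma 3.1 therefore gives
$$\mathbb E(\hat D_{ii}-D_{ii})^2\le(\varepsilon D_{ii}/20)^2,\qquad\mathbb E\|\mathbf z_i\|_2^2\le(\varepsilon D_{ii}v/10)^2.$$
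By Markov's inequality, $\hat D_{ii}<D_{ii}/2$ has probability at most $0.01$, and $\|\mathbf z_i\|_2>\varepsilon D_{ii}v/2$ has probability at most $0.04$. Outside these two events,
$$\|\hat{\mathbf r}_i-\mathbf r_i\|_2=\|\mathbf z_i\|_2/\hat D_{ii}\le\varepsilon v.\qquad∎$$
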